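# Pauli measurements are optimal for tomography with up to $1.517^N$ outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an $N$-qubit state to trace distance $\varepsilon$ takes about $10^N/\varepsilon^2$ copies with Pauli measurements, and about $16^N/(k\varepsilon^2)$ copies with arbitrary $k$-outcome measurements, $k\le 2^N$. We ask what happens under both restrictions: each copy is measured in a Pauli basis, and only $\log_2k$ bits of the result are kept.

We determine the copy complexity for every $k$ up to a factor $O(N^3)$. It is $\Gamma(k^{1/N})^N/\varepsilon^2$ for an explicit function $\Gamma$, which has a phase transition at $\kappa_*\approx1.517$. For $k\le\kappa_*^N$, Pauli measurements match the best $k$-outcome measurements of any kind, and for $k\le2^{N/2}$ they do so up to a constant. Beyond the transition they are exponentially worse. They remain optimal among all adaptive $k$-outcome measurements with positive partial transpose, a class that contains every measurement made by local operations and classical communication between the qubits.

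## 1 Introduction

In *quantum state tomography* we receive $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$, $d=2^N$, and must output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $0.99$. When the copies are measured one at a time, $\Theta(8^N/\varepsilon^2)$ of them are necessary and sufficient [KRT17, CHL+23].

Acharya, Dharmavarapu, Liu and Yu [ADLY25a] studied two further restrictions. The first allows only *Pauli measurements*, which measure each qubit in the $X$, $Y$ or $Z$ basis. They proved that $O(10^N/\varepsilon^2)$ copies suffice and $\Omega(9.118^N/\varepsilon^2)$ are needed, and later raised the lower bound to $\Omega(10^N/(\sqrt N\varepsilon^2))$ [ADLY25b]. The second allows any measurement with at most $k\le d$ outcomes. Here they proved a lower bound of $\Omega(16^N/(k\varepsilon^2))$ and matched it up to a factor $O(N)$. That algorithm compresses the outcomes of mutually unbiased bases, which are highly entangled.

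A device that reads out single qubits and sends a short message for each copy faces both restrictions. This suggests a question.

> *How many bits of a Pauli measurement are worth keeping?*

Ignoring $\varepsilon$ and factors polynomial in $N$, the results above give a lower bound of $\max\{16^N/k,\,10^N\}$. Pauli observables, and distributed simulation [ACT20] of the full outcome, give an upper bound of $\min\{16^N,\,20^N/k\}$. We show that neither expression is the answer.

### 1.1 Results

A *$k$-outcome Pauli measurement* is a Pauli measurement followed by a map from its $2^N$ outcomes to $k$ symbols. A POVM is *PPT* if each element stays positive semidefinite when any subset of the qubits is transposed. Pauli measurements are PPT. So is every measurement made by local operations and classical communication between the qubits. In that case only the final reported outcome counts towards $k$.

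Let $D(\theta\|a)$ be the KL divergence, in nats, between $\pm1$-valued variables with means $\theta$ and $a$.

**Definition 1.1.** For $\kappa\in(1,2]$, let $\theta\in(0,1]$ solve $D(\theta\|0)=\ln\kappa$, and set
$$G_\theta(a)=(9+a^{-2})\,e^{-2D(\theta\|a)},\qquad \Gamma(\kappa)=\max\Big\{\frac{16}{\kappa},\ \max_{1/\sqrt3\le a\le1}G_\theta(a)\Big\}.$$

Throughout, $2\le k\le2^N$, $\kappa=k^{1/N}$, and $\varepsilon\le\varepsilon_0$ for a universal constant $\varepsilon_0$.

**Theorem 1.2.** Tomography with $k$-outcome PPT measurements, even if they are chosen adaptively, requires
$$n=\Omega\big(\Gamma(\kappa)^N/\varepsilon^2\big).$$

**Theorem 1.3.** Non-adaptive $k$-outcome Pauli measurements solve tomography with
$$n=O\big(N^3\,\Gamma(\kappa)^N/\varepsilon^2\big).$$

The two terms in $\Gamma$ cross exactly once.

**Theorem 1.4.** There is $\kappa_*\in(1,2)$ such that $\Gamma(\kappa)=16/\kappa$ for $\kappa\le\kappa_*$ and $\Gamma(\kappa)>16/\kappa$ for $\kappa>\kappa_*$. The function $\Gamma$ is not differentiable at $\kappa_*$. Moreover $\Gamma(2)=10$, and $\Gamma(\kappa)>10$ for all $\kappa<2$.

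Numerical evaluation of the formula gives $\kappa_*\approx1.517\approx2^{0.601}$ and the following bases of the exponential.

| $\kappa$ | 1.25 | 1.5 | 1.6 | 1.8 | 2 |
|---|---|---|---|---|---|
| Earlier lower bound | 12.8 | 10.67 | 10 | 10 | 10 |
| $\Gamma(\kappa)$ | **12.8** | **10.67** | **10.35** | **10.11** | **10** |
| Earlier upper bound | 16 | 13.33 | 12.5 | 11.11 | 10 |

Thus entangling the qubits gives an exponential saving exactly when the number of bits kept per qubit exceeds $\log_2\kappa_*\approx0.601$. Also, discarding any constant fraction of the bits of a Pauli measurement costs an exponential factor, however the compression is done.

For fewer outcomes, a very simple scheme is optimal up to a constant.

**Theorem 1.5.** If $k\le2^{N/2}$, then $O(16^N/(k\varepsilon^2))$ copies suffice with non-adaptive $k$-outcome Pauli measurements that report some of the outcome bits and one parity.

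This matches the lower bound of [ADLY25a] for arbitrary $k$-outcome measurements. In this range it removes both the entangled bases and the logarithmic factor from their upper bound. For $2^{N/2}<k<2^N$ we do not determine the polynomial factor.

### 1.2 Related works

**Tomography with restricted measurements.** The $10^N$ upper bound also appears in [Yu20]. The lower bound of [ADLY25b] covers all single-qubit measurements, and mixedness testing in that model is studied in [ADLY26]. Pauli observables and other measurements with constantly many outcomes are treated in [FGLE12, LN22]. These tomography results correspond to the two ends of our curve. We use the measurement information channel of [LA24] and the trace-norm Assouad argument of [ADLY25a]. From [ADLY25b] we take the use of [BBvH23] to bound random Pauli sums.

**Distributed estimation.** Our handling of adaptivity follows a standard route for interactive protocols; see [ACST23]. Reporting the first suitable entry of a shared random list is a standard way to simulate a channel [HJMR10].

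**Analysis on the cube and on qubits.** Kirshner and Samorodnitsky [KS21] showed that Hamming spheres nearly maximize noise stability and Fourier weights among sets of a given size. This is the classical phenomenon behind our curve. Our estimate for Krawtchouk polynomials is a form of the ratio method of [MRRW77, KL95]. Hypercontractivity for qubits is due to Montanaro and Osborne [MO10] and King [Kin14], whose multiplicativity theorem we use. The spin-flip identity in Lemma 5.1 is familiar from quantum weight enumerators [Rai99]. Lancien and Winter [LW13] proved related limits on PPT measurements for state discrimination.

## 2 Our techniques

### 2.1 Upper bound ideas through a simple example

The outcome $x\in\{\pm1\}^N$ of a Pauli measurement gives one sample $\chi_S(x)=\prod_{i\in S}x_i$ of a Pauli observable for each support $S$. Most of these observables have weight near $N/2$. Most of the $4^N$ observables that we must learn have weight near $3N/4$. This mismatch is why Pauli measurements are not optimal.

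Now keep $m$ bits of $x$, together with the parity of $3N/4-m/2$ other bits. The message determines $2^m$ parities whose sizes concentrate at $3N/4$. The information channel of a measurement with $2^{m+1}$ outcomes has trace at most $2^{m+1}$, so little has been wasted. This leads to Theorem 1.5, but it needs $m\le N/2$.

For longer messages we report a codeword at a prescribed Hamming distance from $x$. Since the distance is known, the parity of all $N$ bits survives. Parities of $N-j$ bits are then preserved exactly as well as parities of $j$ bits.

### 2.2 The lower bound construction

We perturb the maximally mixed state along every Pauli observable, with variance proportional to $s^{N-w}$ at weight $w$. The perturbation concentrates at weight $3N/(3+s)$. The choices $s=1$ and $s=1/3$ give the weights $3N/4$ and $9N/10$ used in [ADLY25a] and [ADLY25b].

The first choice is optimal up to $\kappa_*$. There the hardest weight jumps to about $0.83N$, and it reaches $9N/10$ at $\kappa=2$.

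### 2.3 Reflecting the weights

We need to show that a measurement learns little about observables of *high* weight. Hypercontractive inequalities control *low* weight. For PPT operators we show that the relevant high-weight sum is at most its mirror image under $w\mapsto N-w$. We then use the exact $p\to2$ norm of the depolarizing channel, in the range where that norm exceeds one. The resulting exponent equals the one achieved by Hamming spheres.

## 3 Preliminaries

### 3.1 Problem setup

We use the model of [ADLY25a]. The POVM applied to each copy belongs to an allowed set $\mathfrak M$. It may depend on a random seed and, in an adaptive scheme, on earlier outcomes. The estimator sees the seed and the outcomes, and returns a Hermitian matrix. In particular, a basis chosen by the seed does not count towards $k$.

### 3.2 Pauli observables and the measurement information channel

The letter $P$ ranges over $\{I,X,Y,Z\}^{\otimes N}$. Its support is the set of non-identity positions, and its weight $w(P)$ is the size of the support. Write $\tau=\operatorname{Tr}/d$ and $\hat A(P)=\tau(AP)$. For Hermitian $A,B$ we have $\tau(AB)=\sum_P\hat A(P)\hat B(P)$.

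For a POVM $\mathcal M=\{M_y\}$ with nonzero elements, let $q_y=\tau(M_y)$, so that $\sum_yq_y=1$. The *measurement information channel* (MIC) is $A\mapsto\sum_yM_y\operatorname{Tr}[M_yA]/\operatorname{Tr}[M_y]$. We need its diagonal entries in the Pauli basis and a weighted trace:
$$H_{\mathcal M}(P)=\sum_y\frac{\hat M_y(P)^2}{q_y},\qquad B_s(\mathfrak M)=\sup_{\mathcal M\in\mathfrak M}\sum_Ps^{2(N-w(P))}H_{\mathcal M}(P).$$
The term $P=I$ shows that $B_s(\mathfrak M)\ge s^{2N}$.

### 3.3 Probability distances and the function $\Gamma$

Let $h$ be the binary entropy in nats. Then
$$D(\theta\|a)=\frac{1+\theta}2\ln\frac{1+\theta}{1+a}+\frac{1-\theta}2\ln\frac{1-\theta}{1-a},\qquad D(\theta\|0)=\ln2-h\Big(\frac{1-\theta}2\Big),$$
and $\partial_aD(\theta\|a)=(a-\theta)/(1-a^2)$. Put $b=2a/(1+a^2)$. Since $1\pm b=(1\pm a)^2/(1+a^2)$,
$$D(\theta\|b)=2D(\theta\|a)-D(\theta\|0)+\ln(1+a^2).\tag{1}$$
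Consequently
$$\kappa\,G_\theta(a)=\big(16+(3a-a^{-1})^2\big)e^{-D(\theta\|b)}.\tag{2}$$
Differentiation gives
$$\partial_a\ln G_\theta(a)=\frac{2(\theta-\vartheta(a))}{1-a^2},\qquad\vartheta(a)=\frac{9a^4+1}{a(9a^2+1)}.\tag{3}$$

*Proof of Theorem 1.4.* Let $F(\theta)$ be the maximum of (2) over $a\in[1/\sqrt3,1]$, which corresponds to $b\in[\sqrt3/2,1]$. Then $\kappa\Gamma(\kappa)=\max\{16,F(\theta)\}$.

If $\theta>\sqrt3/2$, the choice $b=\theta$ shows $F(\theta)>16$. On $(0,\sqrt3/2]$ the function $F$ is continuous and strictly increasing, because $b\ge\theta$ there.

For $\theta<\min\vartheta$, equation (3) puts the maximum at $a=1/\sqrt3$, so $F(\theta)<16$. At $\theta=\sqrt3/2$, expression (2) equals $16$ at $a=1/\sqrt3$. It increases just to the right of that point, since $\vartheta(1/\sqrt3)=\sqrt3/2$ and $\vartheta'(1/\sqrt3)<0$. Hence $F=16$ at a unique $\theta_*$, and $\theta_*<\sqrt3/2$. Set $\kappa_*=e^{D(\theta_*\|0)}$.

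With $a$ fixed at a maximizer for $\theta_*$, expression (2) has positive derivative in $\theta$. So $\kappa\Gamma(\kappa)$ is constant to the left of $\kappa_*$ and grows at least linearly just to its right.

Finally, $1-\vartheta(a)=(1-a)(9a^3-1)/(9a^3+a)\ge0$ on our interval. Thus $G_1$ is increasing and $\Gamma(2)=G_1(1)=10$. If $1/\sqrt3\le\theta<1$, then $\Gamma\ge G_\theta(\theta)>10$. If $\theta<1/\sqrt3$, Jensen's inequality gives $\kappa\le1+\theta^2<4/3$, so $\Gamma>12$. ∎

Numerically, $\theta_*\approx0.8420$, with maximizer $a\approx0.736$.

## 4 Adaptive tomography lower bound

**Theorem 4.1.** For every set $\mathfrak M$ of finite POVMs and every $s\in[1/3,1]$, adaptive tomography requires
$$n=\Omega\Big(\frac{(3+s)^{2N}}{\varepsilon^2B_s(\mathfrak M)}\Big).$$

### 4.1 Lower bound construction

The numbers $\pi_P=s^{N-w(P)}/(3+s)^N$ sum to one, with $\pi_P\le3^{-N}$ and $\pi_I\le1/4$. For independent uniform signs $z=(z_P)_{P\ne I}$, let
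$$W_z=\sum_{P\ne I}z_P\sqrt{\pi_P}\,P.$$

**Theorem 4.2** ([BBvH23, Theorem 1.4]). Let $W$ be a sum of independent centered Hermitian $d\times d$ matrices, each of operator norm at most $\ell$. Suppose that $\|\mathbb EW^2\|_{\rm op}\le1$ and that the covariance matrix of the entries of $W$ has operator norm at most $v^2$. For a universal $C$ and all $\lambda\ge0$,
$$\Pr\Big[\|W\|_{\rm op}\ge2+C\big(v^{1/2}(\ln d)^{3/4}+v\lambda^{1/2}+\ell^{1/3}\lambda^{2/3}+\ell\lambda\big)\Big]\le de^{-\lambda}.$$

By orthogonality of the Pauli matrices, this applies to $W_z$ with $v^2=(2/3)^N$ and $\ell=3^{-N/2}$. Taking $\lambda=N\ln200$ gives a universal $L$ such that
$$\Pr[z\notin\mathcal G]\le100^{-N},\qquad\mathcal G=\{z:\|W_z\|_{\rm op}\le L\}.\tag{4}$$

Let $\overline W_z=W_z$ if $\|W_z\|_{\rm op}\le L+2$, and $\overline W_z=0$ otherwise. Put
$$\varepsilon_0=\frac1{200L(L+2)},\qquad\eta=100L\varepsilon,\qquad\sigma_z=\frac{I+\eta\overline W_z}{d}.$$
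Each $\sigma_z$ is a state, and $\sigma_z\succeq I/(2d)$. Let $\mathbf p_z$ be the law of the seed and the outcomes under $\sigma_z$, and let $z^{\oplus P}$ be $z$ with $z_P$ flipped. Theorem 4.1 follows from the next two bounds on
$$\mathcal I=\mathbb E_z\sum_{P\ne I}\pi_P\,\mathrm{KL}(\mathbf p_z\|\mathbf p_{z^{\oplus P}}).$$

### 4.2 Information upper bound via MIC

**Lemma 4.3.** $\mathcal I=O\big(n\varepsilon^2B_s(\mathfrak M)/(3+s)^{2N}\big)$.

*Proof.* Apply one POVM $\mathcal M$ to $\sigma_z$ and to $\sigma_{z^{\oplus P}}$. The KL divergence between the outcome laws is at most their chi-square divergence. Since $\sigma_{z^{\oplus P}}\succeq I/(2d)$, this is at most
$$2\eta^2\sum_y\frac{\tau\big(M_y(\overline W_z-\overline W_{z^{\oplus P}})\big)^2}{q_y}.$$
This quantity never exceeds $8\eta^2(L+2)^2$. If $z\in\mathcal G$, neither matrix is truncated, and it equals $8\eta^2\pi_PH_{\mathcal M}(P)$.

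Fix $z\in\mathcal G$, and let $\mathcal M_i$ be the $i$th measurement. The chain rule averages over the history under $\mathbf p_z$, a law that does not depend on $P$. Hence
$$\sum_{P\ne I}\pi_P\,\mathrm{KL}(\mathbf p_z\|\mathbf p_{z^{\oplus P}})\le8\eta^2\sum_{i=1}^n\mathbb E_{\mathbf p_z}\sum_P\pi_P^2H_{\mathcal M_i}(P)\le\frac{8n\eta^2B_s(\mathfrak M)}{(3+s)^{2N}}.$$
By (4), the remaining $z$ contribute at most $8n\eta^2(L+2)^2\,100^{-N}$. This is within the claimed bound, because $B_s(\mathfrak M)/(3+s)^{2N}\ge(s/(3+s))^{2N}\ge100^{-N}$. ∎

### 4.3 Information lower bound

**Lemma 4.4.** If the scheme solves tomography, then $\mathcal I\ge1/2$.

*Proof.* Let $\hat z\in\mathcal G$ minimize $\|\sigma_{\hat z}-\hat\rho\|_1$. With probability at least $0.98$, we have $z\in\mathcal G$ and $\|\hat\rho-\sigma_z\|_1\le\varepsilon$. On this event $\|\sigma_z-\sigma_{\hat z}\|_1\le2\varepsilon$, so
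$$2\eta\sum_{P\ne I}\pi_P\mathbf 1\{z_P\ne\hat z_P\}=\operatorname{Tr}[W_z(\sigma_z-\sigma_{\hat z})]\le2L\varepsilon.$$
Therefore $\sum_{P\ne I}\pi_P\Pr[z_P\ne\hat z_P]\le0.03$.

Let $\delta_P=\mathbb E_z\,d_{\rm TV}(\mathbf p_z,\mathbf p_{z^{\oplus P}})$. Le Cam's bound gives $\Pr[z_P\ne\hat z_P]\ge(1-\delta_P)/2$, so $\sum_{P\ne I}\pi_P\delta_P\ge0.75-0.06$. By Pinsker's inequality and Cauchy–Schwarz, $\mathcal I\ge2\sum_{P\ne I}\pi_P\delta_P^2\ge2(0.69)^2$. ∎

## 5 Lower bound for tomography with PPT measurements

Let $\mathfrak M_k$ be the set of PPT POVMs with at most $k$ outcomes. The PPT assumption enters only through the following reflection inequality.

**Lemma 5.1.** If $A\succeq0$ is PPT and $0\le s\le1$, then
$$\sum_Ps^{2(N-w(P))}\hat A(P)^2\le\sum_Ps^{2w(P)}\hat A(P)^2.$$

*Proof.* For $S\subseteq[N]$, let $\Theta_S$ transpose the qubits in $S$ and then conjugate each of them by $Y$. On one qubit this fixes $I$ and negates $X,Y,Z$. Since $A\succeq0$ and $\Theta_S(A)\succeq0$,
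$$u_S:=\tau(A\,\Theta_S(A))=\sum_P(-1)^{|S\cap\operatorname{supp}P|}\hat A(P)^2\ge0.$$
Put $\alpha=(1+s^2)/2$ and $\beta=(1-s^2)/2$. Expanding qubit by qubit, the right side of the lemma equals $\sum_S\alpha^{N-|S|}\beta^{|S|}u_S$. The left side equals $\sum_S\alpha^{N-|S|}(-\beta)^{|S|}u_S$. ∎

The right side is the squared normalized $2$-norm of $A$ after depolarizing every qubit. King [Kin14, Theorem 3] proved that for $1\le p\le2$, the $p\to2$ norm is multiplicative for the product of a unital qubit channel with any completely positive map. As recalled there, these norms are attained on positive semidefinite matrices. On one qubit such a matrix is, up to scaling and rotation, $I+uZ$ with $0\le u\le1$. This gives the following statement.

**Theorem 5.2** ([Kin14]). For $1\le p\le2$, $0\le s\le1$ and $A\succeq0$,
$$\sum_Ps^{2w(P)}\hat A(P)^2\le\gamma(p,s)^N\,\tau(A^p)^{2/p},$$
where
$$\gamma(p,s)=\max_{0\le u\le1}\frac{1+s^2u^2}{m_p(u)^{2/p}},\qquad m_p(u)=\frac{(1+u)^p+(1-u)^p}2.$$

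A POVM element satisfies $0\preceq M_y\preceq I$, so $\tau(M_y^p)\le q_y$. Lemma 5.1, Theorem 5.2 and concavity of $q\mapsto q^{2/p-1}$ now give
$$B_s(\mathfrak M_k)\le\gamma(p,s)^N\sup_{q}\sum_yq_y^{2/p-1}\le\big(\gamma(p,s)\,\kappa^{2-2/p}\big)^N.\tag{5}$$

**Lemma 5.3.** Suppose $a,s\in(0,1)$ satisfy $\theta=a(1+s^2)/(1+s^2a^2)$, where $D(\theta\|0)=\ln\kappa$. Then
$$B_s(\mathfrak M_k)\le\big((1+s^2a^2)\,e^{2D(\theta\|a)}\big)^N.$$

*Proof.* Choose $p=1+\operatorname{artanh}(s^2a)/\operatorname{artanh}(a)\in(1,2)$, and let $v(u)=\tanh((p-1)\operatorname{artanh}u)$. Then $m_p'/(pm_p)=v/(1+uv)$, so
$$\frac{d}{du}\ln\frac{1+s^2u^2}{m_p(u)^{2/p}}=\frac{2(s^2u-v)}{(1+s^2u^2)(1+uv)}.$$
The function $v$ is strictly convex on $(0,1)$, because $(\ln v')'=2(u-(p-1)v)/(1-u^2)>0$. Since $v(0)=0$, the ratio $v(u)/u$ is increasing. It equals $s^2$ at $u=a$. Thus the maximum defining $\gamma(p,s)$ is attained at $u=a$.

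The addition formula gives $\theta=\tanh(p\operatorname{artanh}a)$, that is, $1\pm\theta=(1\pm a)^p/m_p(a)$. Take logarithms and average with weights $(1\pm\theta)/2$ to obtain
$$\ln m_p(a)=(p-1)\ln\kappa-pD(\theta\|a).$$
Hence $\gamma(p,s)\kappa^{2-2/p}=(1+s^2a^2)e^{2D(\theta\|a)}$, and (5) finishes the proof. ∎

*Proof of Theorem 1.2.* We apply Theorem 4.1 in three cases.

If $\Gamma(\kappa)=16/\kappa$, take $s=1$. Then $B_1\le\sup\sum_y\tau(M_y^2)/q_y\le k$, which gives $16^N/k$.

If $\kappa=2$, take $s=1/3$ and $p=1$. By (5), $B_{1/3}\le(10/9)^N$, which gives $10^N$. This case does not use the number of outcomes.

Otherwise $\theta<1$ and $\Gamma(\kappa)=G_\theta(a)>16/\kappa$ for a maximizer $a$. The maximizer is interior, since $G_\theta(1)=0$ and $G_\theta(1/\sqrt3)\le16/\kappa$ by (2). So $\theta=\vartheta(a)$ by (3). Take $s=1/(3a^2)\in(1/3,1)$. Then
$$\frac{a(1+s^2)}{1+s^2a^2}=\vartheta(a)=\theta,\qquad\frac{(3+s)^2}{1+s^2a^2}=9+a^{-2}.$$
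Lemma 5.3 gives $(3+s)^{2N}/B_s(\mathfrak M_k)\ge G_\theta(a)^N$. ∎

## 6 Upper bound for Pauli measurements

### 6.1 An observation about compressed outcomes

It is enough to compress a string so that each of its parities can be estimated.

**Lemma 6.1.** Consider a seeded map from $x\in\{\pm1\}^N$ to $k$ symbols. Suppose there are functions $g_S$ of the seed and the symbol such that, for all $x$ and all $S\subseteq[N]$,
$$\mathbb E[g_S\mid x]=\chi_S(x),\qquad\mathbb E[g_S^2\mid x]\le V_{N-|S|}.$$
Then non-adaptive $k$-outcome Pauli measurements solve tomography whenever
$$n\ge\frac{100}{\varepsilon^2}\sum_{j=0}^N\binom Nj9^{N-j}V_j.$$

*Proof.* Measure each copy in a uniformly random Pauli basis and compress with a fresh seed. For $P$ with support $S$ and weight $w$, let $Z_P=3^wg_S$ if the basis agrees with $P$ on $S$, and $Z_P=0$ otherwise. Then $\mathbb EZ_P=\operatorname{Tr}[\rho P]$ and $\mathbb EZ_P^2\le3^wV_{N-w}$.

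Let $\bar Z_P$ be the average over the copies, and output $\hat\rho=d^{-1}\sum_P\bar Z_PP$. There are $\binom Nw3^w$ observables of weight $w$, so
$$\mathbb E\|\hat\rho-\rho\|_1^2\le d\,\mathbb E\|\hat\rho-\rho\|_{\rm HS}^2=\sum_P\operatorname{Var}\bar Z_P\le\frac1n\sum_w\binom Nw9^wV_{N-w}.$$
Apply Markov's inequality. ∎

### 6.2 Algorithm

**Compression by Hamming spheres.**

1. The seed selects a uniform radius $r\in\{0,\dots,\lfloor N/2\rfloor\}$ and independent uniform strings $\xi_1,\dots,\xi_{k-1}\in\{\pm1\}^N$.
2. Report the first index $y$ such that $\xi_y$ is at Hamming distance exactly $r$ from $x$. If there is none, report $\perp$.

Given $r$, the probability of reporting an index does not depend on $x$. It is
$$\alpha_r=1-\Big(1-2^{-N}\binom Nr\Big)^{k-1}\ge\frac14\min\Big\{1,\,k2^{-N}\binom Nr\Big\}.\tag{6}$$
In that event $\xi_y$ is the coordinatewise product of $x$ and a uniform string $e$ with exactly $r$ negative entries.

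Let $K_r(j)=\mathbb E\chi_S(e)$ for $|S|=j$, a normalized Krawtchouk polynomial. Note that $K_r(N-j)=(-1)^rK_r(j)$. For each $j\le N/2$ we will choose a radius $r_j$ with $K_{r_j}(j)>0$. For $|S|\in\{j,N-j\}$, set
$$g_S=\frac{\mathbf 1\{r=r_j,\ y\ne\perp\}\,\chi_S(\xi_y)}{\Pr[r=r_j]\;\alpha_{r_j}\,K_{r_j}(|S|)}.$$
These functions satisfy Lemma 6.1 with
$$V_j=V_{N-j}=\frac{N}{\alpha_{r_j}K_{r_j}(j)^2}.\tag{7}$$

### 6.3 Error analysis

For $\theta\in(0,1]$, let $t_\theta=(1-\sqrt{1-\theta^2})/2$, so that $\theta=2\sqrt{t_\theta(1-t_\theta)}$. For $0\le t\le t_\theta$, let $a=a_\theta(t)$ be the larger root of
$$(1-t)a^2-\theta a+t=0.\tag{8}$$
Then $a^2\ge t/(1-t)$, with equality exactly at $t=t_\theta$. Define
$$\omega_\theta(t)=h(t)+2\int_0^t\ln a_\theta(u)\,du.$$

**Lemma 6.2.** For $0\le t\le t_\theta$ and $a=a_\theta(t)$, we have $a\le1$ and
$$\omega_\theta(t)=h(t)+2t\ln a+2D(\theta\|a),\qquad\omega_\theta(t_\theta)=D(\theta\|0).\tag{9}$$
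If $t=j/N\le t_\theta$ and $r\le(1-\theta)N/2$, then $K_r(j)\ge e^{N(\omega_\theta(t)-h(t))/2}$.

*Proof.* If $\theta=1$, then $a\equiv1$ and $r=0$, and the claims are immediate. Let $\theta<1$. Since $a_\theta(0)=\theta$ and $1$ is never a root of (8), we have $a<1$. Differentiating (8) gives $(1-t-t/a^2)a'=a-1/a$, so $a_\theta$ is decreasing.

By (8), $t/a+(a-\theta)/(1-a^2)=0$. Hence $t\ln a+D(\theta\|a)$ has derivative $\ln a$ in $t$. It vanishes at $t=0$, which proves the first identity. At $t=t_\theta$ we have $t=a^2/(1+a^2)$ and $\theta=2a/(1+a^2)$. Then $h(t)+2t\ln a=\ln(1+a^2)$, and (1) gives the second identity.

Multiply $\sum_ie_i=N-2r$ by $\chi_S(e)$, where $|S|=l$, and take expectations:
$$(N-l)K_r(l+1)+lK_r(l-1)=(N-2r)K_r(l).$$
We claim that $\varrho_l=K_r(l+1)/K_r(l)\ge a_\theta(l/N)$ for $l<j$. First, $K_r(0)=1$ and $\varrho_0=1-2r/N\ge\theta$. Next, let $u=l/N$. Induction and monotonicity give $\varrho_{l-1}\ge a_\theta(u)>0$, and therefore
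$$(1-u)\varrho_l=1-\frac{2r}N-\frac u{\varrho_{l-1}}\ge\theta-\frac u{a_\theta(u)}=(1-u)a_\theta(u).$$
Thus $\ln K_r(j)\ge\sum_{l<j}\ln a_\theta(l/N)\ge N\int_0^{j/N}\ln a_\theta$. ∎

Now fix $\theta$ by $D(\theta\|0)=\ln\kappa$. Extend $\omega_\theta$ continuously to $[t_\theta,1/2]$ by the constant $\ln\kappa$, and put
$$\phi(t)=2h(t)+(1-t)\ln9-\omega_\theta(t).$$

**Lemma 6.3.** $\max_{0\le t\le1/2}\phi(t)\le\ln\Gamma(\kappa)$.

*Proof.* We have
$$\phi'(t)=\ln\frac{1-t}{9t\,a_\theta(t)^2}\quad(t\le t_\theta),\qquad\phi'(t)=\ln\frac{(1-t)^2}{9t^2}\quad(t\ge t_\theta).$$
The two expressions agree at $t_\theta$. The derivative is positive near $0$ and negative at $1/2$, so it vanishes at a maximizer $t$.

If $t\ge t_\theta$, then $t=1/4$ and $\phi(t)=\ln(16/\kappa)$.

Otherwise $t=1/(1+9a^2)$ with $a=a_\theta(t)\le1$. The inequality $a^2>t/(1-t)$ gives $a>1/\sqrt3$. By (9),
$$\phi(t)=h(t)+(1-t)\ln9+t\ln a^{-2}-2D(\theta\|a)=\ln G_\theta(a).\qquad∎$$

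*Proof of Theorem 1.3.* For $t=j/N\le1/2$, choose
$$\theta_j=\max\{\theta,\,2\sqrt{t(1-t)}\},\qquad r_j=\lfloor(1-\theta_j)N/2\rfloor.$$

For $\delta\le1/2$ and $r=\lfloor\delta N\rfloor$ we have $\binom Nr\ge e^{Nh(\delta)}/(3N)$. Indeed, if $r\ge1$, combine the standard bound $\binom Nr\ge e^{Nh(r/N)}/\sqrt{8r}$ with $N(h(\delta)-h(r/N))\le\ln(N/r)$. If $r=0$, use $e^{Nh(\delta)}\le eN$. Since $D(\theta_j\|0)\ge\ln\kappa$, inequality (6) gives
$$\alpha_{r_j}\ge\frac1{12N}\,e^{N(\ln\kappa-D(\theta_j\|0))}.$$

Apply Lemma 6.2 with $\theta_j$. If $t\le t_\theta$, then $\theta_j=\theta$. If $t>t_\theta$, then $t=t_{\theta_j}$, so $K_{r_j}(j)^2\ge e^{N(D(\theta_j\|0)-h(t))}$. In both cases (7) yields
$$V_j\le12N^2e^{N(h(t)-\omega_\theta(t))}.$$
The term $N-j$ in Lemma 6.1 is at most the term $j$. Using $\binom Nj\le e^{Nh(t)}$ and Lemma 6.3,
$$\sum_{j=0}^N\binom Nj9^{N-j}V_j\le24N^2\sum_{j\le N/2}e^{N\phi(j/N)}\le24N^3\,\Gamma(\kappa)^N.\qquad∎$$

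## 7 Upper bound for tomography with at most $2^{N/2}$ outcomes

Let $m=\lfloor\log_2k\rfloor-1$, so that $m+1\le N/2$ and $2^m>k/4$. Put $u_0=N/4-m/2$. Let $\mu$ be the equal mixture of three distributions on $\{0,\dots,N-m\}$: the two point masses at the endpoints, and the distribution proportional to $(1+(u-u_0)^2/N)^{-1}$. The normalizing sum of the last one is $O(\sqrt N)$.

**Compression by one parity.**

1. The seed selects a uniform $m$-set $J\subseteq[N]$, a number $u\sim\mu$, and a uniform $u$-set $U\subseteq[N]\setminus J$.
2. Report the bits of $x$ in $J$, and the parity of the bits outside $J\cup U$.

*Proof of Theorem 1.5.* There are at most $2^{m+1}\le k$ messages. A message determines $\chi_S(x)$ whenever $U\subseteq[N]\setminus S\subseteq U\cup J$. Exactly $\binom m{j-u}$ sets $S$ of size $N-j$ satisfy this condition.

Let $\beta$ and $f$ be the mass functions of $\mathrm{Bin}(m,1/2)$ and $\mathrm{Bin}(N,1/4)$, and let $\nu=\mu*\beta$. By symmetry, a given $S$ of size $N-j$ satisfies the condition with probability $2^m\nu(j)/\binom Nj$. Let $g_S$ be $\chi_S(x)$ divided by this probability when the condition holds, and zero otherwise. Lemma 6.1 applies with $V_j=\binom Nj/(2^m\nu(j))$, and
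$$\sum_j\binom Nj9^{N-j}V_j=\frac{16^N}{2^m}\sum_j\frac{f(j)^2}{\nu(j)}.$$
We show that the last sum is $O(1)$ by splitting it into three ranges. We use $\max f=O(N^{-1/2})$.

*The range $m/2\le j\le N-m/2$.* By Chebyshev's inequality and symmetry, $\beta$ gives mass at least $7/16$ to each of $[m/2-\sqrt N,\,m/2]$ and $[m/2,\,m/2+\sqrt N]$. Use the first interval if $j\le N/2$ and the second otherwise. Every $i\in\{0,\dots,m\}$ in that interval satisfies $0\le j-i\le N-m$ and $|j-i-u_0|\le|j-N/4|+\sqrt N$. Hence
$$\frac1{\nu(j)}=O\Big(\sqrt N\,\big(1+(j-N/4)^2/N\big)\Big).$$
This range contributes $O\big(\sum_jf(j)(1+(j-N/4)^2/N)\big)=O(1)$.

*The range $j<m/2$.* The point mass at $0$ gives $\nu(j)\ge\beta(j)/3$. Let $T_j=f(j)^2/\beta(j)$ and $j_0=\lfloor m/2\rfloor\le N/4$. Then $T_{j_0}=O(N^{-1/2})$. For $j<j_0$, the bound $(j+1)(m-j)\le N^2/16$ gives
$$\frac{T_{j+1}}{T_j}=\frac{(N-j)^2}{9(j+1)(m-j)}\ge\Big(1+\frac{4(j_0-j)}{3N}\Big)^2\ge e^{2(j_0-j)/N}.$$
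So $T_{j_0-l}\le T_{j_0}e^{-l^2/N}$, and these terms sum to $O(1)$.

*The range $j>N-m/2$.* The point mass at $N-m$ gives $\nu(j)\ge\beta(N-j)/3$. Also $f(j)\le f(N-j)$, so the previous estimate applies. ∎

**Remark 7.1.** Parities alone cannot reach $\kappa_*$. Suppose a measurement reports $b$ independent parities of a Pauli outcome. Then $H_{\mathcal M}$ is the indicator of $2^b$ observables whose supports form a linear code. This code projects bijectively onto some $b$ coordinates, so $B_s\le(1+s^2)^b$. Theorem 4.1 with $s=1-\delta$ gives
$$n=\Omega\Big(\frac{16^N}{2^b\varepsilon^2}\,e^{\delta(b-N/2)-O(\delta^2N)}\Big).$$
For fixed $b/N>1/2$ and small $\delta$, this is exponentially larger than $16^N/(2^b\varepsilon^2)$. Nonlinear compression is therefore necessary for $\sqrt2<\kappa\le\kappa_*$.
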